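# Fuzzy Difference-in-Discontinuities with Look-Back Outcomes: Kinks, Echoes and the Distribution of Individual Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fuzzy difference-in-discontinuities design when the running variable is age and the outcome records whether an event occurred in the past twelve months. For such outcomes the usual estimand is zero, whatever the policies do. The look-back window nevertheless adds information, because one answer covers time that the same person spent under several policy regimes. A kink in a single cross-section separates the policy of interest from the confounding policy, with no pre-reform sample and no equality of first stages. When event rates are sums of individual and common components, $k$ derivatives of the common components identify the first $2k$ moments of the individual effect among event-free respondents, and not the next moment. With infinitely many derivatives, the joint distribution of the two policies' individual effects is identified. The minimax Wasserstein risk for this distribution is of order $1/k+\log\log n/\log n$.

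**Keywords:** Difference-in-Discontinuities, Recall Window, Regression Kink, Treatment Effect Heterogeneity.
**JEL classification:** C14, C21, C41, I13.

## 1 Introduction

This paper asks what a fuzzy difference-in-discontinuities design identifies when its outcome looks back over the running variable. Galindo-Silva, Somé and Tchuente (2021), henceforth GST, introduced the design to separate the Affordable Care Act (ACA) from Medicare at age 65. Their estimand, $\tau_O^{FRD}$, is the difference between the Wald ratios at the cutoff after and before the reform. All eight of their outcomes concern the previous twelve months. Someone interviewed the day after turning 65 therefore reports on a year spent almost entirely below the cutoff. Card, Dobkin and Maestas (2008) regard this as a source of attenuation, and GST address the timing in a robustness check.

We show that the window removes the discontinuity and replaces it with three kinks. One is at age 65. A second, which we call the echo, is at 66, when the birthday leaves the window. The third appears only in the first year of the reform, at the age of those who turned 65 on the day it began.

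These kinks reveal more than a jump would. The third identifies an average effect of the new policy under arbitrary selection into treatment (Theorem 1). In an additive model for event rates, everything that people have in common cancels between a kink and its echo, and only heterogeneity remains. We find exactly how many moments of the individual effect a given degree of smoothness identifies (Theorem 2). In particular, ordinary changes in slope identify the variance. We then identify the joint distribution of the effects of both policies (Theorem 3) and obtain its minimax rate of estimation (Theorem 4). Each respondent contributes a single yes-or-no outcome.

Our results add to the work on differences in discontinuities by Grembi, Nannicini and Troiano (2016), GST, and Picchetti, Pinto and Shinoki (2026), which concerns mean effects. Identification from slopes is the idea of the regression kink design (Dong, 2014; Card, Lee, Pei and Weber, 2015). Distributional discontinuity methods recover the marginal laws of the potential outcomes (Frandsen, Frölich and Melly, 2012; Schindl and Wasserman, 2026), which only bound the law of the effect (Fan and Park, 2010). Known routes to point identification include rank or independence restrictions (Heckman, Smith and Clements, 1997) and panel data (Arellano and Bonhomme, 2012). We use repeated cross-sections and leave the dependence between baseline risk and the two effects unrestricted.

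The closest ideas come from duration analysis. Reading a survival probability as a Laplace transform goes back at least to Elbers and Ridder (1982). Abbring and van den Berg (2003) and Richardson and van den Berg (2013) identify heterogeneous effects from observed spells in mixed proportional hazard models. Van den Berg, Bozio and Costa Dias (2020) use a reform date to identify average effects on the hazards of survivors, and Deaner and Ku (2026) impose additive common trends on hazards. Here no event time or covariate is observed, and it is the echo that separates heterogeneity from the time profile of the effect. To our knowledge this argument is new. Our rate calculations use the moment-comparison method of Kong and Valiant (2017) and Wu and Yang (2020).

Section 2 contains the theory, Section 3 returns to the ACA, and Section 4 discusses limitations.

## 2 Theory: Identifying and Estimating Policy Effects from a Look-Back Outcome

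Measure age from the cutoff and dates from the reform, in units of the window length. Person $i$ has confounding treatment $M_i^-\in\{0,1\}$ at ages $a\le0$ and $M_i^+\in\{0,1\}$ at ages $a>0$. The policy of interest is available when both age and date are positive, and $O_i\in\{0,1\}$ indicates whether the person then takes it up.

Let $\lambda_i(a,t;o,m)\ge0$ be the person's event rate at age $a$ and date $t$ under treatments $(o,m)$. The realized rate is

$$\lambda_i(a,t)=\lambda_i^0(a,t)+1\{a>0\}\,\alpha_i(a,t)+1\{a>0,\,t>0\}\,\delta_i(a,t),$$

where $\lambda_i^0=\lambda_i(\cdot\,;0,M_i^-)$ and

$$\alpha_i(\cdot)=\lambda_i(\cdot\,;0,M_i^+)-\lambda_i(\cdot\,;0,M_i^-),\qquad \delta_i(\cdot)=\lambda_i(\cdot\,;O_i,M_i^+)-\lambda_i(\cdot\,;0,M_i^+).$$

We write $\alpha_i=\alpha_i(0,0)$ and $\delta_i=\delta_i(0,0)$. These are the individual effects of the confounding policy and of the policy of interest, at the cutoff and on the reform date.

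We observe age $X$, interview date $T$, current treatment status, and an indicator $Y$ of at least one event in the past year. Define

$$V_t(x)=P(Y=0\mid X=x,T=t),\qquad \ell_t(x)=-\log V_t(x).$$

Let $[\ell_t]_j(x)=\ell_t^{(j)}(x+)-\ell_t^{(j)}(x-)$ be the jump in the $j$th age derivative. A respondent at $(x,t)$ was eligible for the two policies during fractions

$$u=\min\{\max(x,0),1\},\qquad w=\min\{u,\max(t,0)\}$$

of the window.

### 2.1 Kinks and Echoes: Identification

**Assumption 1.** The rate functions and take-up indicators are independent of $(X,T)$. Given all of these, events follow a Poisson process with the realized rate.

Rates may differ arbitrarily across people, and take-up may depend on gains. Since rates are functions of both age and date, they may also vary with birth date. The assumption gives $V_t(x)=E[e^{-\Lambda_i(x,t)}]$, where

$$\Lambda_i(x,t)=\int_0^1\lambda_i^0(x-s,t-s)\,ds+\int_0^u\alpha_i(x-s,t-s)\,ds+\int_0^w\delta_i(x-s,t-s)\,ds.\tag{1}$$

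**Assumption 2.** The first integral in (1) is continuously differentiable in $x$, and $\alpha_i(\cdot)$ and $\delta_i(\cdot)$ are continuously differentiable. The rates and these derivatives are uniformly bounded.

This is the smoothness condition of a kink design. It permits discontinuous calendar shocks to the baseline.

**Theorem 1** (No jump, and a kink that separates the policies). *Let Assumptions 1 and 2 hold.*

*(a) Each $V_t$ is continuous. Hence $\tau_O^{FRD}$, computed from any two dates, is zero whenever it is defined.*

*(b) For $0<t<1$, provided the denominator is positive,*

$$\frac{-[\ell_t]_1(t)}{P(O=1\mid Y=0,X=T=t)}=E[\delta_i\mid O=1,\,Y=0,\,X=T=t].$$

**Proof.** The function $\Lambda_i$ is Lipschitz in $x$, uniformly in $i$. Thus $V_t$ is continuous and both Wald numerators vanish.

At $x=t\in(0,1)$, the first two integrals in (1) are continuously differentiable in $x$. The upper limit of the third is $\min(x,t)$, so its left derivative exceeds its right derivative by $\delta_i(0,0)$. Dominated convergence gives

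$$-[\ell_t]_1(t)=\frac{E[\delta_ie^{-\Lambda_i(t,t)}]}{E[e^{-\Lambda_i(t,t)}]}=E[\delta_i\mid Y=0,X=T=t].$$

Finally, $\delta_i=0$ when $O_i=0$. ∎

Part (b) uses one cross-section. It requires neither GST's equal first stages, nor monotone take-up, nor additivity of the two treatments. As $t$ varies, it gives different averages of the same variable $\delta_i$, so any variation in the kink is evidence of heterogeneity. To measure that heterogeneity we add structure.

**Assumption 3.** For some nonrandom bounded functions $f,g,h$,

$$\lambda_i^0(a,t)=B_i+f(a,t),\qquad \alpha_i(a,t)=\alpha_i+g(a,t),\qquad \delta_i(a,t)=\delta_i+h(a,t),$$

and $|\alpha_i|,|\delta_i|\le D$. For some $k\in\{1,2,\dots,\infty\}$, the functions $g$ and $h$ are $C^k$, and $F_t(x)=\int_0^1f(x-s,t-s)\,ds$ is $C^k$ in $x$ for every $t$.

The three common components are unknown, and $g(0,0)=h(0,0)=0$ by definition. Effects may build up or fade with age. The confounding effect may also drift across cohorts, which GST exclude. The dependence among $B_i$, $\alpha_i$ and $\delta_i$ is unrestricted.

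Let $\pi$ be the law of $(\alpha_i,\delta_i)$ among people with no event in the year before they reach the cutoff. It is the population law reweighted by $e^{-B_i}$. Put

$$L(u,w)=\int e^{-u\alpha-w\delta}\,d\pi,\qquad K=\log L.$$

Both functions are real analytic on $\mathbb R^2$. Among event-free respondents with exposures $(u,w)$, the effects have law $d\pi_{u,w}=e^{-u\alpha-w\delta-K(u,w)}d\pi$. Equation (1) becomes

$$\ell_t(x)=-\log E[e^{-B_i}]+F_t(x)+\int_0^ug(x-s,t-s)\,ds+\int_0^wh(x-s,t-s)\,ds-K(u,w).\tag{2}$$

Just to the left of a break point $x_0$, each of $u$ and $w$ is either constant or equal to $x$. Keeping those expressions in (2) defines a $C^k$ function $\ell_t^\circ$ on both sides of $x_0$. For small $y\ge0$, let

$$J_t^{x_0}(y)=\ell_t(x_0+y)-\ell_t^\circ(x_0+y).$$

For $j\le k$, the $j$th derivative of $J_t^{x_0}$ at zero is the observable jump $[\ell_t]_j(x_0)$.

**Lemma 1** (Echo identities). *Let Assumptions 1 to 3 hold. For $0<v<1$ and $0\le y\le v$,*

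$$J^0_{v-1}(y)+J^1_v(y)=\Phi(y,v):=K(1+y,v)-K(1,v)-K(y,0),$$

$$J^0_v(y)+J^1_{v+1}(y)=\Psi(y):=K(1+y,1+y)-K(1,1)-K(y,y).$$

**Proof.** Let $G_t(y)=\int_0^yg(y-s,t-s)\,ds$, and define $H_t$ from $h$ in the same way. By (2),

$$J_t^0(y)=\begin{cases}G_t(y)-K(y,0),&t\le0,\\ G_t(y)+H_t(y)-K(y,y),&t\ge y.\end{cases}\tag{3}$$

At $x_0=1$, the continued formula integrates $g$ up to $1+y$, while (2) stops at $1$. The excess is $\int_1^{1+y}g(1+y-s,t-s)\,ds=G_{t-1}(y)$. The same applies to $h$ when $t\ge1$. Therefore

$$J_v^1(y)=-G_{v-1}(y)+K(1+y,v)-K(1,v),$$

$$J_{v+1}^1(y)=-G_v(y)-H_v(y)+K(1+y,1+y)-K(1,1).$$

Adding (3) gives the result. ∎

Each identity pairs a birth cohort at the cutoff with the same cohort one year later. The same calculation at the third kink gives, for $0\le y\le1-v$,

$$J_v^v(y)=-H_0(y)+K(v+y,v+y)-K(v+y,v).\tag{4}$$

Our negative results rest on the next lemma. Throughout, a tilde marks a second model and $\Delta$ denotes the difference between the two models.

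**Lemma 2** (Smooth differences are invisible). *Let $\pi,\tilde\pi$ be laws on $[-D,D]^2$. Suppose that $\varphi(x,t)=\Delta K(u,w)$ is $C^k$ in $x$ for every $t$, and that both partial derivatives of $\Delta K$ are bounded by $D/4$ on $[0,1]^2$. Then $\pi$ and $\tilde\pi$ arise in observationally equivalent models satisfying Assumptions 1 to 3. These have $B_i=3D$ and $g=h=0$, with $\tilde f=0$, $|f|\le D$ and $F_t=\varphi(\cdot,t)$.*

**Proof.** Let $q$ be the right derivative of $\varphi$ in the direction $(1,1)$. It is bounded by $D/2$ and vanishes unless $x\in[0,1)$ or $t\in[0,1)$. The sum $f(a,t)=\sum_{j\ge0}q(a-j,t-j)$ thus has at most two nonzero terms. Since $\varphi=0$ for $x\le0$,

$$F_t(x)=\int_0^\infty q(x-s,t-s)\,ds=\varphi(x,t).$$

Take both designs to be sharp. All rates are nonnegative, and (2) equals $3D-\tilde K(u,w)$ in both models. ∎

For $0<v<1$ and $1\le j\le k$, define the observable functions

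$$d_j(v)=[\ell_v]_j(v),\qquad e_j(v)=[\ell_{v-1}]_j(0)+[\ell_v]_j(1).$$

Let $c_r$ be the $r$th cumulant of $\delta$ under $\pi_{1,1}$, that is, among people with no event during a full year of eligibility for both policies.

**Theorem 2** (Identification of exactly $2k$ moments). *Let Assumptions 1 to 3 hold with $k<\infty$.*

*(a) The first $2k$ cumulants, and hence the first $2k$ moments, are identified. Specifically, $c_1=-d_1(1-)$, and for $r=p+q$ with $1\le p,q\le k$,*

$$(-1)^rc_r=\sum_{j=1}^p(-1)^{j+1}\binom pj d_j^{(r-j)}(1-)-\sum_{j=1}^q\binom qj e_j^{(r-j)}(1-).$$

*(b) There are two observationally equivalent models with different values of $c_{2k+1}$.*

**Proof.** (a) Write $\partial=\partial_u+\partial_w$. By (4) and Lemma 1,

$$d_j(v)=(\partial^j-\partial_u^j)K(v,v)-H_0^{(j)}(0),\qquad e_j(v)=\partial_u^jK(1,v)-\partial_u^jK(0,0).$$

Since $H_0'(0)=0$, we have $d_1(1-)=\partial_wK(1,1)=-c_1$. For $j<r$, differentiation in $v$ removes the constants:

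$$d_j^{(r-j)}(1-)=\partial^{r-j}(\partial^j-\partial_u^j)K(1,1),\qquad e_j^{(r-j)}(1-)=\partial_u^j\partial_w^{r-j}K(1,1).$$

Expand $\partial^q\partial_w^p$ in two ways, using first $\partial_w=\partial-\partial_u$ and then $\partial=\partial_u+\partial_w$:

$$\sum_{j=1}^p(-1)^{j+1}\binom pj\partial^{r-j}(\partial^j-\partial_u^j)=\partial^q\partial_w^p=\partial_w^r+\sum_{j=1}^q\binom qj\partial_u^j\partial_w^{r-j}.$$

The formula follows because $\partial_w^rK(1,1)=(-1)^rc_r$.

(b) Consider the polynomials

$$P=(1+z_1)^{2k+1},\qquad Q=(1+z_2)^{3k+1},\qquad R=(1-z_2)^{2k+1}.$$

Every term in the binomial expansion of $R=\{(1-z_1)+(z_1-z_2)\}^{2k+1}$ is divisible by $(1-z_1)^{k+1}$ or by $(z_1-z_2)^{k+1}$. Hence

$$PR\equiv(1-z_1)^{k+1}S\pmod{(z_1-z_2)^{k+1}}$$

for a polynomial $S$ of total degree at most $3k+1$. Replace $S$ by its remainder on division by $(z_1-z_2)^{k+1}$ in the variable $z_1$. This does not raise the total degree, and it leaves degree at most $k$ in $z_1$. Every monomial of $Z=(1-z_1)^{k+1}S$ then appears in $PQ$. So, for small $\varepsilon>0$, the polynomials

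$$(PQ-\varepsilon Z)\,Q\qquad\text{and}\qquad PQ\,(Q-\varepsilon R)$$

have nonnegative coefficients. Their difference is divisible by $(z_1-z_2)^{k+1}$.

Substitute $z_1=e^{-\eta(u-1)}$ and $z_2=e^{-\eta(w-1)}$ with $\eta=D/(6k+2)$, and divide both polynomials by their common value at $u=w=0$. We obtain the Laplace transforms $L,\tilde L$ of two laws on $[0,D]^2$. The function $\Delta K$ and its derivatives up to order $k$ vanish on the line $u=w$. Moreover,

$$\Delta K=\log\Big(1-\frac{\varepsilon Z}{PQ}\Big)-\log\Big(1-\frac{\varepsilon R}{Q}\Big).$$

The first term is $O(|u-1|^{k+1})$ and the second depends only on $w$. Thus $\partial_u^j\Delta K(1,w)=0$ for $1\le j\le k$.

Every break point has $u=w$ or $u=1$, so $\varphi(\cdot,t)$ is $C^k$. Lemma 2 applies when $\varepsilon$ is small. But $\Delta K(1,w)=-\log(1-\varepsilon R/Q)$ has a zero of order exactly $2k+1$ at $w=1$, so $c_{2k+1}\ne\tilde c_{2k+1}$. ∎

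For $k=1$ the theorem gives

$$\operatorname{Var}_{\pi_{1,1}}(\delta)=d_1'(1-)-e_1'(1-).$$

The variance of the individual effect can therefore be read from how ordinary kinks change with the interview date. The next result recovers the whole joint law.

**Theorem 3** (Identification of the joint distribution). *Let Assumptions 1 to 3 hold with $k=\infty$.*

*(a) The derivative jumps at ages $0$ and $1$, over dates in $(-1,2)$, identify $\pi$ and hence every $\pi_{u,w}$.*

*(b) If dates in $(0,1)$ are omitted, $V$ depends on $\pi$ only through the marginal laws of $\alpha$ and $\alpha+\delta$.*

**Proof.** (a) Take two models. Put $a_1=\Delta K(1,0)$, $a_2=\Delta K(1,1)-a_1$ and

$$\Gamma(u,w)=\Delta K(u,w)-a_1u-a_2w.$$

Then $\Gamma=K-K^\dagger$, where $\pi^\dagger$ is $\tilde\pi$ translated by $-(a_1,a_2)$. Also $\Gamma(0,0)=\Gamma(1,0)=\Gamma(1,1)=0$. Linear functions cancel in $\Phi$ and $\Psi$, so

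$$\begin{aligned}
\Gamma(j+1,0)&=\Gamma(j,0)+\Delta\Phi(j,0),\\
\Gamma(j+1,j+1)&=\Gamma(j,j)+\Delta\Psi(j),\\
\Gamma(1,w)&=\Gamma(w,w)-\Gamma(w-1,0)-\Delta\Phi(w-1,w),\\
\Gamma(u,w)&=\Gamma(1,w)+\Gamma(u-1,0)+\Delta\Phi(u-1,w).
\end{aligned}$$

If $|\Delta\Phi|$ and $|\Delta\Psi|$ are at most $\eta$ for arguments in $[0,N]$, these equations, used in order, give

$$|\Gamma(u,w)|\le3N\eta\qquad\text{for integers }1\le u\le N,\ 0\le w\le N.\tag{5}$$

Now suppose that the models have the same jumps. By Lemma 1, the Taylor series of $\Delta\Psi$ and $\Delta\Phi(\cdot,v)$ vanish at zero for $0<v<1$. By analyticity, $\Delta\Psi$ and $\Delta\Phi$ vanish everywhere, so (5) holds with $\eta=0$ for every $N$. The measures $e^{-\alpha}d\pi$ and $e^{-\alpha}d\pi^\dagger$ then agree on all polynomials in $(e^{-\alpha},e^{-\delta})$. They have compact support, so $\pi=\pi^\dagger$.

It remains to fix the location. By (3),

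$$[\ell_0]_1(0)=E_\pi[\alpha],\qquad \lim_{t\downarrow0}\,[\ell_t]_1(0)=E_\pi[\alpha+\delta].$$

Thus $\pi$ and $\tilde\pi$ have the same mean, and $a_1=a_2=0$.

(b) In (2), $w=0$ when $t\le0$ and $w=u$ when $t\ge1$. ∎

To see what part (b) loses, let $\alpha=\pm D/2$ with equal probabilities. A before-and-after comparison cannot distinguish $\delta=0$ from $\delta=-2\alpha$. In the first case the reform affects nobody. In the second it raises the event rate for half the population and lowers it for the rest. The transition year tells them apart.

Fuzzy take-up is handled as in Theorem 1. Dividing a raw moment of $\delta$, or the probability that $\delta>0$, by the take-up rate among the same event-free respondents gives its value for takers.

When there are non-takers, imposing Assumption 3 on everyone forces $h=0$. It can instead be imposed on takers alone if $M_i^-=0$ and $O_i=M_i^+$. Write $V=V^1+V^0$, where $V^o_t(x)=P(Y=0,O_i=o\mid X=x,T=t)$. Both terms are observed for $x>0$. Non-takers never change treatment, so it is natural to assume that $V^0_t$ is $C^k$ through zero. The left derivatives of $V^1_t$ at zero are then those of $V_t$ minus the right derivatives of $V^0_t$. All the jumps needed in Theorems 2(a) and 3(a) are therefore known for takers.

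### 2.2 Estimation and Minimax Risk

Suppose that we observe $n$ independent respondents, and that $(X,T)$ has a fixed density bounded away from zero on $[-1,2]^2$. Fix $\sigma\ge1$ and $A\ge\max(1,3D)$. Let $\mathcal M_k$ contain the models satisfying Assumptions 1 to 3 in which:

- $0\le B_i\le A$ and $|f|\le A$;
- for every integer $j\le k$, the derivative $F_t^{(j)}$ and all $j$th-order partial derivatives of $g$ and $h$ are bounded by $A^{j+1}(j!)^\sigma$.

For $\sigma>1$, even $\mathcal M_\infty$ allows trends with compact support, which cannot be extrapolated from one age range to another.

Let $W_1$ denote the Wasserstein distance. Constants $c,C>0$ may change from line to line. They depend only on $A,\sigma,D$ and the density bound.

**Theorem 4** (Minimax rate). *For all $n\ge16$ and $k\in\{1,2,\dots,\infty\}$,*

$$c\Big(\frac1k+\frac{\log\log n}{\log n}\Big)\le\inf_{\hat\pi}\sup_{\mathcal M_k}E\,W_1(\hat\pi,\pi)\le C\Big(\frac1k+\frac{\log\log n}{\log n}\Big).$$

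*The lower bound $c\log\log n/\log n$ holds for the marginal law of $\delta$ even when $f=g=h=0$ is known.*

Thus, in $\mathcal M_\infty$, not knowing the trends and the effect dynamics costs nothing in rate. The main step is a quantitative form of Theorem 3. We use the fact that $\operatorname{Re}L\ge c$ on a complex neighborhood of $[-1,2]^2$ that depends only on $D$. Hence $K$ is holomorphic and bounded there, and Cauchy's estimates apply to it.

**Lemma 3** (Stability). *Let $1\le m\le k$ be an integer. If two models in $\mathcal M_k$ satisfy $|\Delta V|\le m^{-2m}$ on $[-1,2]^2$, then $W_1(\pi,\tilde\pi)\le C/m$.*

**Proof.** We may assume that $m$ exceeds any given constant. Since $V\ge c$, we have $|\Delta\ell|\le Cm^{-2m}$. Put $\rho=m^{-\sigma-2}$.

*Step 1: the kinks are close.* Consider $x_0=0$ at a date $t\le0$ or $t\ge\rho$, or $x_0=1$ at a date $t\le3/4$ or $t\ge1$. In each case $\ell_t^\circ=\ell_t$ on $[x_0-1/4,x_0]$.

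Differentiating an integral in (2) $m$ times produces one integral and at most $m$ boundary terms. Together with Cauchy's estimates for $K$, this gives

$$|(\Delta\ell_t^\circ)^{(m)}|\le C^m(m!)^\sigma\le m^{(\sigma+1)m}.$$

For $0\le y\le\rho$, the $m$th finite difference therefore satisfies

$$\Big|\sum_{j=0}^m(-1)^j\binom mj\Delta\ell_t^\circ(x_0+y-jy)\Big|\le\rho^mm^{(\sigma+1)m}=m^{-m}.$$

The points with $j\ge1$ lie in $[x_0-1/4,x_0]$. Consequently,

$$|\Delta J_t^{x_0}(y)|\le m^{-m}+C2^mm^{-2m}\le2m^{-m}.\tag{6}$$

By Lemma 1, $|\Delta\Phi|$ and $|\Delta\Psi|$ are at most $4m^{-m}$ for $(y,v)\in[0,\rho]\times[1/4,3/4]$.

*Step 2: extrapolation.* Fix $b>0$, to be chosen in Step 3 as a function of $D$. We claim that $|\Delta\Phi|,|\Delta\Psi|\le e^{-bN}$ for arguments in $[0,N]$, for some integer $N\ge cm$.

Write $\Delta\Phi=\log(P_1/P_2)$, where

$$P_1=L(1+y,v)\,\tilde L(1,v)\,\tilde L(y,0)$$

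and $P_2$ interchanges the two models. Fix $(y,v)\in[0,N]^2$ and set

$$\chi(s)=(P_1-P_2)\big(sy,\ \tfrac12+s(v-\tfrac12)\big),\qquad0\le s\le1.$$

Along this segment each product is an expectation of $e^{\xi_0+s\xi_1}$, with $|\xi_0|\le C$ and $|\xi_1|\le CN$. Hence $P_1,P_2\ge e^{-CN}$ and $|\chi^{(p)}|\le(CN)^pe^{CN}$ for all $p\ge1$. By Step 1, $|\chi|\le Cm^{-m}$ on $[0,\rho/N]$.

For an integer $\kappa$, take $N=\lfloor m/\{2\kappa(\sigma+4)\}\rfloor$ and $p=\kappa N$. Interpolate $\chi$ at the points $j\rho/(Np)$, $0\le j<p$. Their spacing is at least $m^{-\sigma-4}$, so the absolute values of the Lagrange weights at $s=1$ sum to at most $m^{(\sigma+4)p}\le m^{m/2}$. The remainder formula gives

$$|\chi(1)|\le Cm^{-m/2}+\frac{(CN)^pe^{CN}}{p!}\le Cm^{-m/2}+(eC/\kappa)^{\kappa N}e^{CN}.$$

Here $C$ does not depend on $\kappa$. Since $|\Delta\Phi(y,v)|\le e^{CN}|\chi(1)|$, choosing first $\kappa$ and then $m$ large proves the claim for $\Phi$. For $\Psi$, use the same argument with $P_1=L(1+y,1+y)\tilde L(1,1)\tilde L(y,y)$.

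*Step 3: from moments to distributions.* Use the notation of (5). Since $|a_1|,|a_2|\le2D$, both $\pi$ and $\pi^\dagger$ are supported in $[-3D,3D]^2$. At the integer points in (5),

$$|L-L^\dagger|\le3Ne^{(6D-b)N}.$$

Let $\psi$ be 1-Lipschitz with $\psi(0,0)=0$. As a function of $z=(e^{-\alpha},e^{-\delta})$, the ratio $\psi/z_1$ is bounded and Lipschitz on $[e^{-3D},e^{3D}]^2$. By Jackson's theorem (Timan, 1963), it is uniformly within $C/N$ of a polynomial of degree less than $N$ in each variable. Expansion in Chebyshev polynomials shows that the absolute values of this polynomial's monomial coefficients sum to at most $C_1^N$, where $C_1$ depends only on $D$. Hence

$$\Big|\int\psi\,d(\pi-\pi^\dagger)\Big|\le C/N+3NC_1^Ne^{(6D-b)N}.$$

Choose $b=6D+\log C_1+1$. By Kantorovich duality, $W_1(\pi,\pi^\dagger)\le C/m$.

*Step 4: location.* By (3) and $g(0,0)=h(0,0)=0$,

$$J_0^0(\rho)/\rho=E_\pi[\alpha]+O(\rho),\qquad J_\rho^0(\rho)/\rho=E_\pi[\alpha+\delta]+O(\rho).$$

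By (6), the means of $\pi$ and $\tilde\pi$ differ by at most $C/m$. By Step 3, so do those of $\pi$ and $\pi^\dagger$. Thus $W_1(\pi^\dagger,\tilde\pi)\le|(a_1,a_2)|\le C/m$. ∎

**Proof of Theorem 4.** *Upper bound.* The function $V$ is uniformly Lipschitz in age. It is also uniformly Lipschitz in the direction $(1,1)$, because rates are bounded.

Partition $[-1,2]^2$ into $\lceil n^{1/6}\rceil^2$ equal squares, and let $\hat V$ be the share of respondents with $Y=0$ in each. Chernoff's and Hoeffding's inequalities show that, with probability at least $1-C/n$, every square contains at least $cn^{2/3}$ observations and $\|\hat V-V\|_\infty\le Cn^{-1/6}$.

Take a countable subset of $\mathcal M_k$ whose functions $V$ are uniformly dense among those of $\mathcal M_k$. Select the first model that comes within $1/n$ of minimizing the uniform distance to $\hat V$, and let $\hat\pi$ be its law of effects. On the event above, the selected and true functions $V$ differ by at most $Cn^{-1/6}$. For large $n$, Lemma 3 applies with

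$$m=\min\Big\{k,\ \Big\lfloor\frac{\log n}{13\log\log n}\Big\rfloor\Big\},$$

because $m^{2m}\le n^{2/13}$. The loss is bounded, which covers the complementary event and small $n$.

*Lower bound.* Given any $r$ functions on $[-D,D]$, there are two laws that give them the same expectations and are at $W_1$ distance at least $2D/(r+1)$. Indeed, on $r+2$ equally spaced points some nonzero signed measure annihilates these functions and the constants. Its normalized positive and negative parts have disjoint supports.

First set $f=g=h=0$, $\alpha_i=0$ and $B_i=3D$. Choose two such laws for $\delta$ that match $r=\lceil\log n/\log\log n\rceil$ moments. Then $V$ is bounded away from zero and one, and

$$|\Delta V|\le\frac{2e^DD^{r+1}}{(r+1)!}=n^{-1+o(1)}.$$

The Kullback–Leibler divergence between the samples is at most $Cn\|\Delta V\|_\infty^2\to0$. Le Cam's two-point argument gives risk at least $c/r$ for large $n$. Monotonicity of the minimax risk in $n$ covers the remaining $n$.

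Next let $k<\infty$ and set $\delta_i=0$. Choose two laws for $\alpha$ that agree on $\alpha^j$ and $\alpha^je^{-\alpha}$ for $0\le j\le k$, at distance at least $D/(k+1)$. The derivatives of $\Delta K(\cdot,0)$ up to order $k$ vanish at $0$ and $1$, so the function $\varphi$ of Lemma 2 is $C^k$.

Moment matching gives $|\Delta L(u,0)|\le C^k/(k+1)!$ for complex $|u|\le2$. By Cauchy's estimates,

$$|\partial_u^j\Delta K|\le j!\,C^k/(k+1)!\qquad\text{on }[0,1],\quad j\le k.$$

For $k$ at least some $k_0$, Lemma 2 therefore yields two observationally equivalent models in $\mathcal M_k$. The risk is then at least $D/(2k+2)$ for every $n$. For $k<k_0$, use $\mathcal M_{k_0}\subset\mathcal M_k$. ∎

## 3 Application: What the ACA Design Measures

Theorem 1(a) does not imply that GST's estimates are noise. Their regressions extend ten years on each side of the cutoff, so they pick up an effect that phases in after 65. The size of the estimate, however, depends on the bandwidth and on the interview dates.

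As an illustration, suppose that ages are uniform and that the effect on the probability of an event is proportional to the exposure $w$. At date $t\in(0,1)$, a linear fit over $b\ge1$ years above the cutoff recovers the fraction

$$\int_0^b\min(x,t)\,\frac{4-6x/b}{b}\,dx=t\Big(1-\frac tb\Big)^2$$

of the full-year effect. If the reform began on 1 January 2014 and interviews were spread evenly over that year, this fraction averages $0.44$ for $b=10$ and $0.38$ for $b=5$.

Under that dating, the 2014 survey is the transition year on which Theorems 1 to 3 rely. The kink in Theorem 1(b) lies at the birth date 1 January 1949. Estimating it calls for finer ages and interview dates than the quarterly ones used by GST, and we do not attempt it here.

## 4 Discussion and Conclusion

A look-back outcome has no discontinuity at an age cutoff, but it places the same person under different regimes within one answer. In an additive model for event rates, this identifies exactly $2k$ leading moments of the individual effect from $k$ derivatives, and the joint law of both effects from infinitely many.

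The results have four main limitations.

1. They describe event-free respondents. In (2), the law of baseline risk enters only through $\pi$ and a constant, so the weighting cannot be undone without more information.
2. They assume accurate recall, take-up that starts at eligibility, and conditionally Poisson events. Theorems 2 to 4 also exclude person-specific trends.
3. As in any difference-in-discontinuities design, everything that changes the effect of turning 65 on the reform date is attributed to the policy of interest. This includes an expansion of coverage below 65.
4. The full distribution can be learned only at a logarithmic rate. Applied work should start with the mean and the variance, which require only first-order kinks.
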